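\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\title{Reproving the Strong Lottery Ticket Theorem:\\ One Weight at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong lottery ticket theorem (Malach, Yehudai, Shalev-Shwartz and Shamir, 2020) says that a random ReLU network of polynomial width can be pruned to approximate a given bounded network of half its depth, keeping a constant number of weights per target weight. We give a self-contained proof in under a page. The target is rewritten exactly, one union bound finds a near-copy of the rewritten network inside the random one, and the two are compared by changing one weight at a time.
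\end{abstract}

\section{Introduction}

Pruning a neural network means setting some of its weights to zero. Frankle and Carbin \cite{frankle} proposed that a large random network hides a small subnetwork that trains as well as the whole. Experiments in \cite{zhou,ramanujan} then suggested that good subnetworks exist before any training takes place.

Malach et al.\ \cite{malach} turned this suggestion into a theorem. Their proof climbs through four approximation results: for a single weight, for a linear function, for a layer, and for a deep network. Each has its own accuracy, confidence and width, its own error estimate, and its own union bound.

In this work we prove the same theorem without the intermediate results. We first subdivide the edges of the target, which gives a network $H$ of twice the depth computing exactly the same function. We then show that the random network contains $H$, up to an error of $\eta$ in each weight. Finally we introduce these errors one by one, from the input towards the output, and observe that each costs at most $2\eta$.

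The subdivision gadget and the probability of hitting it are taken from \cite{malach,chijiwa}. The contribution is the observation that \emph{the function computed by a perturbed gadget never has to be analyzed}. The gadget's identity is used only in layers that are still unperturbed, where it holds exactly. This removes the estimate for products of random weights, the case distinctions on signs and on small weights, the error bounds for neurons and layers, the rescaling by homogeneity, and all but one of the union bounds. In this sense the proof is simpler than every earlier one that we know of.

\subsection{Related Work}

\paragraph{Proofs with Polynomial Width}
The original argument consists of Lemmas A.1, A.2 and A.5 and Theorem A.6 of \cite{malach}. It introduced the idea of simulating one weight by two ReLU neurons, each picked from many random candidates. The simplest other proof that we know of is by Chijiwa et al.\ \cite{chijiwa}, for a variant with different norm assumptions and with resampling. They use the identity $wz=w\sigma(z)-w\sigma(-z)$ and a separate group of candidates for each of its two terms, and we adopt both choices. Like \cite{malach}, they first prove an approximation lemma for one weight and then build up in width and depth.

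\paragraph{Proofs with Logarithmic Overhead}
Pensia et al.\ \cite{pensia} reduce the overhead in width to a logarithmic factor, using Lueker's theorem on random subset sums \cite{lueker}. Orseau et al.\ \cite{orseau} obtain a related result for a different initialization. Further work covers smaller depth and other activations \cite{burkholz}, and quantized weights \cite{kumar}. These constructions represent a target weight by a sum of many random terms, and a logarithmic overhead is incompatible with the bound on active weights in \cite{malach} (see Section~\ref{sec:discussion}). Natale et al.\ \cite{natale} interpolate between the two regimes by a second-moment analysis of subset sums of fixed size.

\paragraph{Matching Neurons and Perturbing Weights}
Searching for a weight-by-weight copy of the target itself goes back to \cite{ramanujan}. Fischer and Burkholz \cite{fischer} quantify this approach, with a width exponential in the in-degree. Bounds on the effect of perturbing weights are also well known \cite{neyshabur,orseau,fischer}. They involve a product of the norms of the layers, and so are too weak for our network $H$: a dense orthogonal $n\times n$ layer becomes two layers of $H$ whose spectral norms multiply to $2\sqrt n$. We use instead the standard hybrid (or replacement) method, which needs only the influence of a single neuron on later ones. Bounding the perturbed values by $2$ during the induction is a device from \cite{malach}.

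\subsection{Notations}
Inputs lie in $\mathcal X=\{x\in\reals^d:\norm{x}_2\le1\}$. The ReLU $\sigma(z)=\max\{z,0\}$ acts coordinatewise. For a matrix, $\norm{W}_2$ is the spectral norm and $\norm{W}_{\max}$ is the largest absolute value of an entry, so $\norm{W}_{\max}\le\norm{W}_2$. The uniform distribution on $[-1,1]$ is written $U([-1,1])$, and logarithms are natural.

\section{Approximating ReLU Networks by Subdividing Edges}\label{sec:main}

A network of depth $l$ is a map $F=F^{(l)}\circ\dots\circ F^{(1)}:\reals^d\to\reals$, with layers
\[
F^{(i)}(z)=\sigma(W_iz)\quad(i<l),\qquad F^{(l)}(z)=W_lz .
\]
We view it as a graph. The neurons sit on \emph{levels} $0,\dots,l$, with the inputs on level $0$ and the output on level $l$. The non-zero entries of $W_i$ are weighted edges from level $i-1$ to level $i$. The \emph{value} of a neuron is the number it outputs. The network has width $n$ if levels $1,\dots,l-1$ have $n$ neurons each. A \textbf{weight-subnetwork} is obtained by setting some weights to zero, and its non-zero weights are called \emph{active}.

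\begin{theorem}[{\cite[Theorem 2.1]{malach}}]\label{thm:main}
Let $\epsilon,\delta\in(0,1)$, let $F$ be a network of depth $l$ and width $n$ with $\norm{W_i}_2\le1$ for all $i$, and put $N=dn+n^2l$. Let $G$ be a network of depth $2l$ and width
\[
k\ \ge\ 2N\left\lceil\frac{256N^2}{\epsilon^2}\log\frac{2N}{\delta}\right\rceil
\]
with independent $U([-1,1])$ weights. With probability at least $1-\delta$, some weight-subnetwork $\widetilde G$ of $G$ has at most $4N$ active weights and satisfies
\[
\sup_{x\in\mathcal X}|\widetilde G(x)-F(x)|\le\epsilon .
\]
\end{theorem}

\begin{remark}
This is the full statement of \cite[Theorem 2.1]{malach}: depth $2l$, width $\mathrm{poly}(d,n,l,\frac1\epsilon,\log\frac1\delta)$, uniform approximation, and $O(dn+n^2l)$ active weights. The additional assumption made there on $\norm{W_i}_{\max}$ is not needed, as was already the case in \cite{pensia}.
\end{remark}

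The complete proof is in Appendix~\ref{app:proofs}, and its idea is as follows. Replace every edge $a\xrightarrow{\,w\,}b$ of $F$ by two paths through new ReLU neurons:
\begin{equation}\label{eq:gadget}
a\xrightarrow{\ 1\ }c^+\xrightarrow{\ w\ }b,
\qquad\qquad
a\xrightarrow{\ -1\ }c^-\xrightarrow{\ -w\ }b .
\end{equation}
The resulting network $H$ still computes $F$. Every edge of $H$ touches exactly one new neuron, and a new neuron has only two edges. So the old neurons can be placed in $G$ arbitrarily, and each new neuron can be searched for separately. A random candidate has both weights right to within $\eta$ with probability at least $\eta^2/4$.

To compare the copy with $H$, change the weights one at a time, lowest layers first. A change disturbs one neuron by at most $2\eta$. The layers above it are still exact, and they do not amplify the disturbance because the layers of $F$ are $1$-Lipschitz. Hence the errors simply add up.

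\subsection{Sparse Targets and the Explicit Width}

The appendix of \cite{malach} gives an explicit width, which is smaller than the one above and does not depend on $d$ when the target is sparse. Our argument recovers it if the weights are changed a layer at a time.

\begin{theorem}\label{thm:sparse}
Let $\epsilon,\delta,F$ be as in Theorem~\ref{thm:main}, and suppose that every neuron of $F$ has at most $s\ge1$ incoming edges. Let $G$ have depth $2l$ and independent $U([-1,1])$ weights, with at least $n$ neurons on each even hidden level and at least
\[
ns\left\lceil\frac{64\,s\,l^2n}{\epsilon^2}\log\frac{2nsl}{\delta}\right\rceil
\]
neurons on each odd level. With probability at least $1-\delta$, some weight-subnetwork $\widetilde G$ of $G$ has at most $2ns$ active weights in each layer and satisfies $\sup_{x\in\mathcal X}|\widetilde G(x)-F(x)|\le\epsilon$.
\end{theorem}

This implies \cite[Theorem A.6]{malach}, which has $64s^2$ in place of $64s$. It plays no part in the proof of Theorem~\ref{thm:main}.

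\section{Discussion/Future Work}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses only three properties of the activation: it is $1$-Lipschitz, $\sigma(0)=0$, and $\sigma(z)-\sigma(-z)=z$. It therefore applies word for word to the shifted softplus $\log\frac{1+e^z}{2}$, which is not homogeneous.

We have not tried to optimize the width, but a power of $1/\epsilon$ is forced by the bound on active weights. Take $d=n=l=1$ and $F(x)=wx$. A network of depth two and width $k$ has at most $(2k+1)^C$ subnetworks with at most $C$ active weights. Each of them is $\epsilon$-close to $F$ for at most an $\epsilon$ fraction of the values $w\in[-1,1]$. Averaging over $w$ gives $(2k+1)^C\ge(1-\delta)/\epsilon$. Counting bounds of this kind appear in \cite{pensia}, and the general trade-off is studied in \cite{natale}. It would be interesting to have an equally short proof of that whole trade-off.

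\begin{thebibliography}{99}

\bibitem{burkholz} R.~Burkholz. Most activation functions can win the lottery without excessive depth. \emph{NeurIPS}, 2022. arXiv:2205.02321.

\bibitem{chijiwa} D.~Chijiwa, S.~Yamaguchi, Y.~Ida, K.~Umakoshi, and T.~Inoue. Pruning randomly initialized neural networks with iterative randomization. \emph{NeurIPS}, 2021. arXiv:2106.09269.

\bibitem{fischer} J.~Fischer and R.~Burkholz. Plant 'n' seek: Can you find the winning ticket? \emph{ICLR}, 2022. arXiv:2111.11153.

\bibitem{frankle} J.~Frankle and M.~Carbin. The lottery ticket hypothesis: Finding sparse, trainable neural networks. \emph{ICLR}, 2019.

\bibitem{kumar} A.~Kumar and E.~Natale. A unified framework for quantized and continuous strong lottery tickets. arXiv:2607.03860, 2026.

\bibitem{lueker} G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Structures and Algorithms}, 12:51--62, 1998.

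\bibitem{malach} E.~Malach, G.~Yehudai, S.~Shalev-Shwartz, and O.~Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. \emph{ICML}, 2020. arXiv:2002.00585.

\bibitem{natale} E.~Natale, D.~Ferr\'e, G.~Giambartolomei, F.~Giroire, and F.~Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. \emph{NeurIPS}, 2024. arXiv:2410.14754.

\bibitem{neyshabur} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018. arXiv:1707.09564.

\bibitem{orseau} L.~Orseau, M.~Hutter, and O.~Rivasplata. Logarithmic pruning is all you need. \emph{NeurIPS}, 2020. arXiv:2006.12156.

\bibitem{pensia} A.~Pensia, S.~Rajput, A.~Nagle, H.~Vishwakarma, and D.~Papailiopoulos. Optimal lottery tickets via SubsetSum: Logarithmic over-parameterization is sufficient. \emph{NeurIPS}, 2020. arXiv:2006.07990.

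\bibitem{ramanujan} V.~Ramanujan, M.~Wortsman, A.~Kembhavi, A.~Farhadi, and M.~Rastegari. What's hidden in a randomly weighted neural network? \emph{CVPR}, 2020.

\bibitem{zhou} H.~Zhou, J.~Lan, R.~Liu, and J.~Yosinski. Deconstructing lottery tickets: Zeros, signs, and the supermask. \emph{NeurIPS}, 2019.

\end{thebibliography}

\newpage
\appendix

\section{Proofs of Section \ref{sec:main}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\epsilon/(8N)$ and $m=\lceil4\eta^{-2}\log(2N/\delta)\rceil$, so that $k\ge2Nm\ge n$.

\medskip\noindent\textbf{Step 1: Subdivide.}
Form $H$ by replacing each of the at most $N$ edges of $F$ with the two paths (\ref{eq:gadget}). The old neurons fill the even levels of $H$, and at most $2N$ new neurons fill the odd levels. There are at most $4N$ edges, all with weights in $[-1,1]$. Since $w\sigma(z)-w\sigma(-z)=wz$ for all real $z$, layers $2i-1$ and $2i$ of $H$ together compute $F^{(i)}$, a map that fixes $0$ and is $1$-Lipschitz in the Euclidean norm. This has two consequences.
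\begin{itemize}
\item[(a)] On an input $x\in\mathcal X$, all values in $H$ lie in $[-1,1]$.
\item[(b)] Place arbitrary values on one level of $H$ and compute forward. Moving one of these values by at most $\gamma$ moves every later value by at most $\gamma$.
\end{itemize}
Among old neurons, both are immediate from the properties of $F^{(i)}$. They extend to new neurons because a new neuron reads one old neuron and feeds one old neuron, through weights in $[-1,1]$.

\medskip\noindent\textbf{Step 2: Match.}
Before looking at the weights of $G$, identify the old neurons with distinct neurons of $G$ on the same levels, each input with itself. For every new neuron, reserve its own $m$ \emph{candidates} on its level of $G$. If $c$ is a new neuron on the path $a\to c\to b$, call its candidate $t$ a \emph{match} if the weights of $a\to t$ and $t\to b$ in $G$ are within $\eta$ of those of $a\to c$ and $c\to b$, respectively.

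A $U([-1,1])$ variable is within $\eta$ of a given point of $[-1,1]$ with probability at least $\eta/2$, and different candidates involve different weights. So the probability that some new neuron has no match is at most
\[
2N\,(1-\eta^2/4)^m\ \le\ 2N\,e^{-m\eta^2/4}\ \le\ \delta .
\]
Outside this event, choose one match for every new neuron, keep its two edges, and prune all other edges. Ignoring unused neurons, the resulting subnetwork $\widetilde G$ is $H$ with the weight of each edge changed by at most $\eta$. In particular it has at most $4N$ active weights.

\medskip\noindent\textbf{Step 3: Swap.}
Fix $x\in\mathcal X$. Turn $H$ into $\widetilde G$ by changing the weight of one edge at a time, finishing each layer before starting the next. We claim that each change moves every value by at most $2\eta$.

Suppose that this holds for the changes made so far. By (a), all current values have absolute value at most $1+4N\cdot2\eta\le2$. Changing the weight of the next edge $p\to q$ therefore moves the value of $q$ by at most $2\eta$, and moves no other value on that level or below. The layers after $q$ still carry the weights of $H$, so (b) proves the claim.

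Summing over the changes gives $|\widetilde G(x)-F(x)|=|\widetilde G(x)-H(x)|\le4N\cdot2\eta=\epsilon$.
\end{proof}

The explicit width for sparse targets follows from the same three steps, with more careful counting.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Put $\eta=\epsilon/(4l\sqrt{ns})$ and $m=\lceil4\eta^{-2}\log(2nsl/\delta)\rceil$. Each layer of $F$ has at most $ns$ edges. Carry out Steps 1 and 2, but let the two new neurons $c^\pm$ of an edge share their $m$ candidates, so that $nsm$ neurons per odd level suffice. Since $\eta<1$, matches for $c^+$ and $c^-$ have incoming weights of opposite signs, and hence are distinct. The failure probability is at most $2nsl\,e^{-m\eta^2/4}\le\delta$, and each layer keeps at most $2ns$ weights.

Fix $x\in\mathcal X$. In Step 3, change a whole layer at a time. We claim that each of these $2l$ changes moves the vector of values on every even level by at most $\epsilon/(2l)$ in Euclidean norm. Applied to the output, this proves the theorem.

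Suppose that the claim holds so far, and that we now change layer $2i-1$ or layer $2i$. The vector $z$ on level $2i-2$ does not move, and $\norm{z}_2\le1+\epsilon\le2$. The two paths that replace an edge $a\to b$ of $F^{(i)}$ contribute
\[
u^+\sigma(v^+z_a)+u^-\sigma(v^-z_a)
\]
to the input of $b$, where $v^\pm,u^\pm\in[-1,1]$ are their current weights. We have $v^+>0>v^-$ both before and after the change, so one of the two terms is zero throughout. In the other, only one weight changes, so the term moves by at most $\eta|z_a|$. By the Cauchy--Schwarz inequality, the value of $b$ moves by at most $\eta\sqrt s\,\norm{z}_2\le2\eta\sqrt s$. Level $2i$ thus moves by at most $2\eta\sqrt{ns}=\epsilon/(2l)$. The later even levels are computed from it by the $1$-Lipschitz maps $F^{(i+1)},\dots,F^{(l)}$, so they move by no more.
\end{proof}

\end{document}
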